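# Stochastic MPC with Online-optimized Policies under Bounded-variance Martingale Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic model predictive control of stabilizable linear systems with half-space chance constraints and a convex quadratic cost. For i.i.d. Gaussian disturbances, Bartos et al. showed that the feedback can be re-optimized online while retaining recursive feasibility and closed-loop constraint satisfaction. We give a convex scheme with both properties for all martingale difference disturbances with a known bound on the conditional covariance. It uses the same tightening factors as a policy that is never re-optimized. It requires an initial affine policy that satisfies the tightened constraints and ends in a strictly feasible stationary feedback. If the input weight is positive definite and the state cost is detectable, then, for every prediction horizon, the asymptotic average cost is at most that of the best affine policy satisfying the tightened constraints. We also bound the long-run violation frequency almost surely for constraints with nonzero stationary variance, and treat Gaussian output feedback with a stationary Kalman filter.

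## I. Introduction

Stochastic model predictive control (SMPC) replans at every time step while requiring each constraint to hold with a prescribed probability. If the feedback matrices are replanned too, they become random, and the closed loop no longer has the predicted distribution. Bartos, Didier, Sieber, Köhler and Zeilinger [1] resolved this difficulty for Gaussian disturbances. Here we construct a convex SMPC scheme with online-optimized feedback that, under the assumptions of Section II,

- *a)* is recursively feasible and satisfies the chance constraints in closed loop without knowledge of the disturbance distribution beyond its conditional mean and a conditional covariance bound, and
- *b)* performs on average at least as well as every affine policy that satisfies the tightened constraints.

*Related work:* Indirect feedback [2] gives closed-loop guarantees under unbounded disturbances. It has been extended to sub-Gaussian noise [3], to data-driven predictors [4], and to moment ambiguity sets [5], in each case with a gain fixed offline. Disturbance feedback [6], or equivalently the system level parameterization [7], makes optimization over the feedback convex. Among distributionally robust schemes, [8] obtains feasibility by interpolating the initial state, and [9] by guarding against all realizations of the first disturbances. The method of [10] selects gains online and updates a Chebyshev budget, but it constrains a discounted sum of violation probabilities.

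The closest result is [1, Thm. 2], which builds on the reconditioning idea of Wang and Gros [11]. For i.i.d. Gaussian disturbances, it establishes recursive feasibility, closed-loop chance constraint satisfaction, and an average cost no larger than that of a fixed, strictly feasible terminal gain. After the first step, the scheme uses a terminal equality constraint. Sub-Gaussian disturbances, bounded-variance disturbances and output feedback are left open in [1, Sec. VIII].

Regarding *b)*, Schießl et al. [12] prove near-optimality of indirect feedback under dissipativity. In their linear-quadratic setting, optimality is obtained when the stationary distribution of the unconstrained regulator already satisfies the constraints. Our bound allows constraints that are active at the optimum. It is a stochastic counterpart of the steady-state bound of economic MPC [13]. Almost sure bounds on violation frequencies are known for scenario MPC, assuming that its optimization problems remain feasible [15].

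*Contribution:* Our main result, Theorem 2, rests on three ingredients.

1. We update a *margin* for each constraint by an explicit recursion. A violation then forces a martingale, whose squared weights sum to exactly one, to exceed the initial margin. This replaces the Gaussian probability computations of [1], and it retains the slack that their update discards.
2. We construct an admissible transition from the initial policy to any admissible stationary feedback, including one with no slack. We also show that a stationary feedback is optimal among all admissible affine policies.
3. We make the tail of the prediction deadbeat relative to this transition. The infinitely many tail constraints then reduce to those of $n$ time steps, whatever the margins are.

*Outline:* Section II states the problem and Section III describes the approach. Sections IV and V develop the offline design and the margin recursion. Section VI contains the algorithm and the main theorem, Section VII gives two examples, and Section VIII concludes. The longer proofs are in the Appendix.

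## II. Setup and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. An empty vector has norm zero. The standard normal distribution function is $\Phi$. State and input are stacked as $\xi=(x,u)$, and the superscripts $\mathrm x$ and $\mathrm u$ select the corresponding rows.

### B. Problem Setup

Consider

$$x_{k+1}=Ax_k+Bu_k+Ew_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^d$, a given $x_0$, and $(A,B)$ stabilizable. At time $k$ the controller knows $w_0,\dots,w_{k-1}$, which generate the $\sigma$-field $\mathcal F_k$. This holds if the state is measured and $E$ has full column rank. The constraints are

$$\Pr[g_j^\top\xi_k\le b_j]\ge p^j,\qquad j=1,\dots,c,\quad k\ge0,\tag{2}$$

where $g_j^\top$ is the $j$-th row of $[G\;\,H]$ and $p^j\in(0.5,1)$.

The stage cost is quadratic with weight $W=\operatorname{diag}(Q,R)\succeq0$. It may have linear terms and is bounded below, so that

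$$\ell(\xi)=\|W^{1/2}(\xi-\xi^\circ)\|^2+\ell_{\min}$$

for some $\xi^\circ$ and $\ell_{\min}$.

**Assumption 1.** For all $k$, $\mathbb E[w_k|\mathcal F_k]=0$ and $\mathbb E[w_kw_k^\top|\mathcal F_k]\preceq I$. The design uses one of the following three cases.

| Case | Additional knowledge | $\tau(a)$, $a>0$ | $\kappa_j$ |
|---|---|---|---|
| (V) | none | $1/(1+a^2)$ | $\sqrt{p^j/(1-p^j)}$ |
| (S) | $\mathbb E[e^{\lambda^\top w_k}\mid\mathcal F_k]\le e^{\lambda^\top\lambda/2}$ for all $\lambda$ | $e^{-a^2/2}$ | $\sqrt{-2\ln(1-p^j)}$ |
| (G) | $w_k$ i.i.d. $\mathcal N(0,I)$ | $1-\Phi(a)$ | $\Phi^{-1}(p^j)$ |

In each case $\kappa_j>0$ and $\tau(\kappa_j)=1-p^j$. In (V) and (S), the law of $w_k$ may depend on the entire past. We need the following standard martingale estimate.

**Lemma 1.** *Let Assumption 1 hold. Let $a_l\in\mathbb R^d$ be $\mathcal F_l$-measurable with $\sum_{l=k}^t\|a_l\|^2=1$, and let $S=\sum_{l=k}^ta_l^\top w_l$. Then $\Pr[S>a\,|\,\mathcal F_k]\le\tau(a)$ for all $a>0$.*

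*Proof.* Orthogonality of martingale differences gives $\mathbb E[S|\mathcal F_k]=0$ and $\mathbb E[S^2|\mathcal F_k]\le1$, so Cantelli's inequality settles (V). In (S) and (G),

$$\mathbb E\big[\exp(\lambda a_l^\top w_l-\lambda^2\|a_l\|^2/2)\,\big|\,\mathcal F_l\big]\le1\qquad\text{for all }\lambda\in\mathbb R,$$

with equality in (G). Iterating gives $\mathbb E[e^{\lambda S}|\mathcal F_k]\le e^{\lambda^2/2}$. Markov's inequality with $\lambda=a$ settles (S). In (G), equality holds for all $\lambda$, so $S$ is conditionally standard normal. ∎

### C. Affine Plans and Stationary Laws

A *plan at time $k$ from $x$* is a sequence of matrices $\Xi_t=[\zeta_t\;\,\Psi_t]$, $t\ge k$, where $\Psi_t=[\Psi_{t,k}\cdots\Psi_{t,t-1}]$, that satisfies the system level parameterization [6], [7]

$$\Xi_k^{\mathrm x}=x,\qquad \Xi^{\mathrm x}_{t+1}=\big[\,A\Xi_t^{\mathrm x}+B\Xi_t^{\mathrm u}\;\;\;E\,\big].\tag{3}$$

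It describes the trajectory $\xi_t=\zeta_t+\sum_{l=k}^{t-1}\Psi_{t,l}w_l$. *Reconditioning* on $w_k$ yields

$$\hat\Xi_t=[\,\zeta_t+\Psi_{t,k}w_k\;\;\;\Psi_{t,k+1}\cdots\Psi_{t,t-1}\,],\qquad t\ge k+1,\tag{4}$$

which is a plan at time $k+1$ from the successor state. Define the convex functions

$$L(\Xi)=\ell(\zeta)+\|W^{1/2}\Psi\|^2,\qquad f_j(\Xi)=g_j^\top\zeta+\kappa_j\|\Psi^\top g_j\|.$$

For an $\mathcal F_k$-measurable plan, expanding the square and using Assumption 1 gives

$$\mathbb E[L(\hat\Xi_t)\,|\,\mathcal F_k]\le L(\Xi_t),\tag{5}$$

with equality in case (G).

An *affine policy* is a deterministic plan at time $0$ from $x_0$. It may be time-varying and have unbounded memory. It is *admissible* if $f_j(\Xi_t)\le b_j$ for all $t$ and $j$. By (5), $L(\Xi_t)$ is its worst-case expected stage cost in each of the three cases. Our benchmark is

$$\ell^\star=\inf_{\Xi\text{ admissible}}\ \liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}L(\Xi_t).\tag{6}$$

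**Lemma 2.** *An admissible affine policy satisfies (2) for every disturbance process allowed by the chosen case. In cases (G) and (V), the converse also holds.*

*Proof.* See Appendix A. ∎

A *stationary law* is a feedback $u=v_{\mathrm s}+K(x-z_{\mathrm s})$ with $z_{\mathrm s}=Az_{\mathrm s}+Bv_{\mathrm s}$ and $A_K=A+BK$ Schur. Let $\zeta_{\mathrm s}=(z_{\mathrm s},v_{\mathrm s})$, let $X_{\mathrm s}=A_KX_{\mathrm s}A_K^\top+EE^\top$, and set

$$Z_{\mathrm s}=\begin{bmatrix}I\\K\end{bmatrix}X_{\mathrm s}\begin{bmatrix}I\\K\end{bmatrix}^\top,\qquad\sigma_j=\sqrt{g_j^\top Z_{\mathrm s}g_j},\qquad\ell_{\mathrm s}=\ell(\zeta_{\mathrm s})+\operatorname{tr}(WZ_{\mathrm s}).$$

The law is *admissible* if $g_j^\top\zeta_{\mathrm s}+\kappa_j\sigma_j\le b_j$ for all $j$, and *strictly admissible* if all these inequalities are strict.

**Assumption 2.** An admissible affine policy $\Xi^0$ is given that applies a strictly admissible stationary law from some time $N_0$ on.

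The hypotheses of [1, Thm. 2] imply Assumptions 1 and 2, with case (G) and with $\Xi^0$ the solution of their initial problem. We do not use their boundedness and observability conditions, and $EE^\top$ may be singular. The next assumption is used only to attain $\ell^\star$.

**Assumption 3.** $R\succ0$ and $(A,Q^{1/2})$ is detectable.

## III. Reconditioning with Margins: The Conceptual Idea

Offline, we design an admissible affine *reference policy* $\bar\Xi$. Let $\bar\Xi_{t|k}$ be the result of reconditioning it on $w_0,\dots,w_{k-1}$. For a horizon $N\ge1$, the controller solves at time $k$

$$\min_\Xi\ \sum_{t\ge k}\big(L(\Xi_t)-L(\bar\Xi_{t|k})\big)\tag{7a}$$

over the plans at time $k$ from $x_k$, subject to

$$\Xi_t^{\mathrm u}-\bar\Xi^{\mathrm u}_{t|k}=K_{\mathrm d}\big(\Xi_t^{\mathrm x}-\bar\Xi^{\mathrm x}_{t|k}\big),\qquad t\ge k+N,\tag{7b}$$

$$(g_j^\top\zeta_t,\ \Psi_t^\top g_j)\in\mathcal C^j_{t|k},\qquad t\ge k,\quad j=1,\dots,c.\tag{7c}$$

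The nominal inputs and feedback matrices of the first $N$ steps are free. The reference determines the cost bound (Section IV). The sets $\mathcal C^j_{t|k}$ secure feasibility and the chance constraints (Section V). The gain $K_{\mathrm d}$ makes the problem finite (Section VI).

## IV. Offline Design of the Reference Policy

### A. Transition to a Stationary Law without Slack

The best stationary law typically has active constraints, so switching to it abruptly can violate (2). We therefore fade out $\Xi^0$ slowly enough that its remaining slack absorbs the transient.

Fix an admissible stationary law $(\zeta_{\mathrm s},K)$. Let $\xi^1_t$ be the trajectory it generates from $x_0$, and let $\xi^0_t$ be the trajectory of $\Xi^0$ under the same disturbances. With $\lambda_t=\min\{1,\gamma^{t-T_0}\}$ and $\delta_0=0$, define

$$\begin{aligned}\bar\xi_t&=\lambda_t\xi_t^0+(1-\lambda_t)\xi_t^1+(\delta_t,K\delta_t),\\ \delta_{t+1}&=A_K\delta_t+(\lambda_t-\lambda_{t+1})(x^0_{t+1}-x^1_{t+1}).\end{aligned}\tag{8}$$

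**Theorem 1** (Admissible transition). *Let Assumption 2 hold, and let $(\zeta_{\mathrm s},K)$ be any admissible stationary law. For all sufficiently large integers $T_0$ and all $\gamma<1$ sufficiently close to $1$, (8) defines an admissible affine policy $\bar\Xi$ with*

$$C_{\mathrm{ref}}:=\sum_{t\ge0}|L(\bar\Xi_t)-\ell_{\mathrm s}|<\infty .$$

*Moreover, $\|\bar\Psi_t^\top g_j\|\to\sigma_j$, and $\|\bar\Psi_{t,l}\|\le C\beta^{t-l}$ for some $C<\infty$ and $\beta\in(0,1)$.*

*Proof.* See Appendix B. ∎

### B. The Best Stationary Law

**Proposition 1** (Optimality among affine policies). *Under Assumptions 2 and 3, there is an admissible stationary law with $\ell_{\mathrm s}=\ell^\star$.*

*Proof.* See Appendix C. ∎

**Remark 1.** To compute this law, fix $\sigma\in\mathbb R^c_{\ge0}$ and minimize $\ell(\zeta)+\operatorname{tr}(WZ)$ over steady states $\zeta$ and $Z\succeq0$, subject to

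$$Z^{\mathrm{xx}}=[A\;B]Z[A\;B]^\top+EE^\top,\qquad g_j^\top Zg_j\le\sigma_j^2,\qquad g_j^\top\zeta+\kappa_j\sigma_j\le b_j .$$

This is a semidefinite program of the kind used in [14]. Part III of Appendix C recovers a gain from $Z$. It also shows that one may equivalently optimize over impulse responses, in which the problem is jointly convex with $\sigma$. The optimal value is therefore a convex function of $\sigma$, and its minimum is $\ell^\star$.

## V. Distribution-free Reconditioning Framework

For a margin $\alpha\in\mathbb R$, let

$$\mathcal K_j(\alpha)=\{(\mu,\varphi):\ \mu+\alpha\|\varphi\|\le b_j\}.$$

Let $\mathcal K_j(+\infty)=\{(\mu,0):\mu\le b_j\}$, and let $\mathcal K_j(-\infty)$ be the whole space.

Suppose that at each time $k$ an $\mathcal F_k$-measurable plan $\Xi_{\cdot|k}$ from $x_k$ is selected and its first input is applied. We require

$$(g_j^\top\zeta_{t|k},\ \Psi_{t|k}^\top g_j)\in\mathcal K_j(\alpha^j_{t|k})\qquad\text{for all }t\ge k\text{ and all }j,\tag{9}$$

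starting from $\alpha^j_{t|0}=\kappa_j$.

To update the margin for $t>k$, write $\alpha=\alpha^j_{t|k}$ and $\varphi=\Psi_{t|k}^\top g_j$. Let $\varphi_1\in\mathbb R^d$ be the block of $\varphi$ that multiplies $w_k$. Set $\theta=\theta^j_{t|k}=\varphi_1/\|\varphi\|$ if $\alpha$ is finite and $\varphi\ne0$, and $\theta=0$ otherwise. Once $w_k$ is known, set

$$\alpha^j_{t|k+1}=\begin{cases}\dfrac{\alpha-\theta^\top w_k}{\sqrt{1-\|\theta\|^2}}&\text{if }\|\theta\|<1,\\[2mm]+\infty&\text{if }\|\theta\|=1\text{ and }\theta^\top w_k\le\alpha,\\-\infty&\text{if }\|\theta\|=1\text{ and }\theta^\top w_k>\alpha.\end{cases}\tag{10}$$

In particular, an infinite margin never changes again.

**Proposition 2** (Feasibility and chance constraints under margin updates).

1. *If (9) holds at time $k$, then the reconditioned plan (4) satisfies (9) at time $k+1$ for every $w_k\in\mathbb R^d$.*
2. *If Assumption 1 holds and (9) holds at all times, then the closed loop satisfies (2), however the plans are selected.*

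*Proof.* See Appendix D. ∎

**Remark 2.** Let $(\hat\mu,\hat\varphi)$ be the pair in (9) for the reconditioned plan. In [1], the new margin is the one this plan *achieves*, namely $(b_j-\hat\mu)/\|\hat\varphi\|$. For $\hat\varphi=0$ this is read as $+\infty$ if $\hat\mu\le b_j$ and as $-\infty$ otherwise. By item 1 and induction, that margin is at least (10), so the plans of [1, Alg. 2] satisfy (9). Hence that algorithm also satisfies (2) in cases (S) and (V), provided $\kappa_j$ replaces the Gaussian quantile in its design and its initial problem is feasible.

**Remark 3.** Using the achieved margin discards slack. In [1], the closed-loop satisfaction probability at time $t$ is at least that of the initial plan (see the proof of [1, Prop. 3]), and the latter converges to a value strictly above $p^j$. Under (10) in case (G), the required probability $\Phi(\alpha^j_{t|k})$ is instead a martingale in $k$ that starts at $p^j$.

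## VI. Proposed Receding Horizon Algorithm

### A. Proposed SMPC Scheme

The *candidate* at time $k\ge1$ is the previous plan reconditioned on $w_{k-1}$. At $k=0$, it is $\bar\Xi$.

The set $\mathcal K_j(\alpha)$ can be nonconvex only if $-\infty<\alpha<0$. In that case we linearize at the candidate. With $\alpha=\alpha^j_{t|k}$ and $e=\hat\varphi/\|\hat\varphi\|$, where $e=0$ if $\hat\varphi=0$, define

$$\mathcal C^j_{t|k}=\begin{cases}\{(\mu,\varphi):\mu+\alpha\,e^\top\varphi\le b_j\}&\text{if }-\infty<\alpha<0,\\ \mathcal K_j(\alpha)&\text{otherwise.}\end{cases}\tag{11}$$

Since $e^\top\varphi\le\|\varphi\|$, with equality at $\hat\varphi$,

$$\mathcal C^j_{t|k}\subseteq\mathcal K_j(\alpha),\qquad\text{and}\qquad(\hat\mu,\hat\varphi)\in\mathcal K_j(\alpha)\ \Rightarrow\ (\hat\mu,\hat\varphi)\in\mathcal C^j_{t|k}.\tag{12}$$

Let $\mathcal R$ be the controllable subspace of $(A,B)$. By pole placement on $\mathcal R$, choose $K_{\mathrm d}$ with $(A+BK_{\mathrm d})^n\mathcal R=\{0\}$. Put $M=N+n$.

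**Lemma 3** (Finite determination). *Every plan at time $k$ from $x_k$ that obeys (7b) satisfies $\Xi_t=\bar\Xi_{t|k}$ for all $t\ge k+M$.*

*Proof.* The true and the reference trajectory have the same initial state and disturbances, so $x_k-\bar x_k\in\mathcal R$. By (3), $\Delta_t=\Xi_t-\bar\Xi_{t|k}$ satisfies $\Delta^{\mathrm x}_{t+1}=[A\Delta_t^{\mathrm x}+B\Delta_t^{\mathrm u}\;\;0]$. Thus all columns of $\Delta^{\mathrm x}_{k+N}$ lie in $\mathcal R$. Under (7b), they vanish after $n$ further steps. ∎

The costs and constraints in (7) for $t\ge k+M$ therefore do not depend on the decision variables. Appendix E shows that these constraints always hold. What remains is the second-order cone program

$$\min_\Xi\ \sum_{t=k}^{k+M-1}L(\Xi_t)\quad\text{s.t. (3) with }x=x_k,\ \text{(7b), and (7c) for }t<k+M.\tag{13}$$

**Algorithm 1.**

*Offline:* Choose an admissible stationary law, construct $\bar\Xi$ by Theorem 1, and compute $K_{\mathrm d}$.

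*Online,* for $k=0,1,\dots$:

1. If $k\ge1$, form the candidate by (4) and update the margins by (10).
2. Select, measurably, a feasible point $\Xi_{\cdot|k}$ of (13) whose cost does not exceed that of the candidate.
3. Apply $u_k=\zeta^{\mathrm u}_{k|k}$.

If $R\succ0$, the unique minimizer of (13) is a valid selection.

**Remark 4.** Only $cM$ margins have to be stored. When a time $t$ enters the window, all earlier plans for $t$ have been equal to the reference. Recursion (10) then telescopes to

$$\alpha^j_{t|k}=\frac{f_j(\bar\Xi_t)-g_j^\top\bar\zeta_{t|k}}{\|\bar\Psi_{t|k}^\top g_j\|}.$$

If $\bar\Psi_t^\top g_j=0$, the margin is $\kappa_j$ instead. Otherwise, a zero denominator gives $+\infty$ for a nonnegative numerator and $-\infty$ for a negative one. After time $N_0$, these quantities follow from mean and covariance recursions for the linear system with state $(x^0,x^1,\delta)$. Thus neither the size of (13) nor the effort of setting it up grows with $k$.

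**Remark 5.** In (13), the state and its response at step $N$ are restricted only by the $cn$ constraints of the tail. This number does not depend on the margins, which was the obstacle identified in [1, Remark 8]. The price is a different tail controller: each plan rejoins the reference after $N+n$ steps. This device is related to the finite impulse response constraints of [7].

### B. Closed-loop Analysis

**Theorem 2** (Closed-loop guarantees). *Let Assumptions 1 and 2 hold. For every $N\ge1$ and every admissible stationary law, Algorithm 1 has the following properties.*

1. *The candidate is feasible for (13) at all times, for every disturbance realization.*
2. *The closed loop satisfies the chance constraints (2).*
3. *For all $T\ge1$,*
$$\sum_{k=0}^{T-1}\mathbb E[\ell(\xi_k)]\le T\ell_{\mathrm s}+C_{\mathrm{ref}}+M(\ell_{\mathrm s}-\ell_{\min}).\tag{14}$$
*If Assumption 3 holds and the law of Proposition 1 is used, then $\ell_{\mathrm s}=\ell^\star$.*
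4. *For every $j$ with $\sigma_j>0$, almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbf 1\{g_j^\top\xi_k>b_j\}\le1-p^j .$$

*Proof.* See Appendix E. ∎

In case (G), with $\zeta_{\mathrm s}=0$ and the terminal gain of [1], $\ell_{\mathrm s}$ equals their bound $\operatorname{tr}(P\Sigma^{\mathrm w})$. Items 1–3 then give all conclusions of [1, Thm. 2] for the new scheme. Under Assumption 3, the bound improves to $\ell^\star\le\operatorname{tr}(P\Sigma^{\mathrm w})$.

In cases (G) and (V), Lemma 2 has two further consequences. First, $\ell^\star$ is the least worst-case average cost of *any* affine policy that guarantees (2). Second, no smaller factor $\kappa_j$ guarantees (2) in general, even without re-optimization.

### C. Output Feedback

Consider case (G), but suppose that only $y_k=C_{\mathrm y}x_k+w^{\mathrm y}_k$, $k\ge1$, is measured. Here $w_k^{\mathrm y}$ is i.i.d. zero-mean Gaussian with positive definite covariance. Let $x_0\sim\mathcal N(\hat x_0,\Sigma^{\mathrm e})$, where $\Sigma^{\mathrm e}$ is a fixed point of the Kalman recursion for the filtered error covariance. Let $x_0$, $w$ and $w^{\mathrm y}$ be independent.

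The Kalman filter [18] has the form $\hat x_{k+1}=A\hat x_k+Bu_k+\hat E\nu_k$, with i.i.d. standard normal innovations $\nu_k$. The error $x_k-\hat x_k\sim\mathcal N(0,\Sigma^{\mathrm e})$ is independent of $\nu_0,\dots,\nu_{k-1}$. Neither the error nor the innovations depend on the inputs. Append to the filter the state

$$o_{k+1}=G\hat x_k+Hu_k+G(\Sigma^{\mathrm e})^{1/2}\nu_k',\qquad o_0=b,$$

where the controller draws the standard normal vectors $\nu_k'$ independently of everything else. This *auxiliary system* is of the form (1). Give it the cost $\ell(\hat x,u)$ and the constraints $\Pr[o_{k,j}\le b_j]\ge p^j$.

**Corollary 1.** *Suppose the auxiliary system satisfies Assumption 2, and apply Algorithm 1 to it. Then items 1–3 of Theorem 2 hold for the true system, with the constants of the auxiliary system and an additional term $T\operatorname{tr}(Q\Sigma^{\mathrm e})$ in (14). Under Assumption 3 and with the law of Proposition 1, the asymptotic average cost is at most that of every affine output feedback policy satisfying (2).*

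*Proof.* The added modes are at zero, so stabilizability and detectability are preserved. The pair $(\hat x_k,u_k)$ is independent of $x_k-\hat x_k$ and also of $\nu'_k$. Hence $Gx_k+Hu_k$ has the same law as $o_{k+1}$, and

$$\mathbb E[\ell(x_k,u_k)]=\mathbb E[\ell(\hat x_k,u_k)]+\operatorname{tr}(Q\Sigma^{\mathrm e}).$$

This proves the first claim. An affine output feedback policy is affine in the innovations. If it satisfies (2), it is admissible for the auxiliary system by Lemma 2, which proves the second claim. ∎

## VII. Examples

Both examples use case (G) and are evaluated analytically.

*Building temperature control:* In the example of [1, Sec. VII], $\ell=u^2+7u$, the constraint is $\Pr[[x_k]_1\ge-0.5]\ge0.7$, and the terminal gain is zero. The resulting average cost bound is $0$, and no other gain makes $\operatorname{tr}(P\Sigma^{\mathrm w})$ negative.

Take instead $K=-[0.8511\;\;0.0541\;\;0.0707]/0.35$ and $v_{\mathrm s}=-0.08$. Then $A_K$ is Schur with a zero first row, and $[z_{\mathrm s}]_1>-0.44$. Applying the triangle inequality to each row of the dynamics bounds the stationary standard deviations of the states by $0.106$, $0.06$ and $0.83$. That of the input is then at most $0.44$.

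Since $\kappa<0.53$, this law is strictly admissible, and applying it from $x_0$ verifies Assumption 2. Assumption 3 holds as well. Theorem 2 therefore certifies an average cost of at most

$$\ell^\star\le0.08^2-7\cdot0.08+0.44^2=-0.36 .$$

*Strict improvement over all affine policies:* Let $x_{k+1}=w_k$ be scalar, with $x_0=0$ and $\ell=u^2$. Impose $\Pr[x_k+u_k\le b]\ge p$, where $0<b<\kappa=\Phi^{-1}(p)$. The policy $u=-x$ verifies Assumption 2. Minimizing $v_{\mathrm s}^2+K^2$ subject to $v_{\mathrm s}+\kappa|1+K|\le b$ gives

$$\ell^\star=\frac{(\kappa-b)^2}{1+\kappa^2},\qquad 1+K=\frac{1+\kappa b}{1+\kappa^2}>0 .$$

Run Algorithm 1 with this law, $N=1$, $K_{\mathrm d}=0$ and exact minimization. For $k>T_0$, (10) gives $\alpha_{k|k}=+\infty$ if $x_k\le\kappa$, and $\alpha_{k|k}=-\infty$ otherwise. Thus $u_k=-(x_k-b)\mathbf 1\{b<x_k\le\kappa\}$, and

$$\mathbb E[\ell(\xi_k)]=\int_b^\kappa(x-b)^2\,\mathrm d\Phi(x)\le\frac{(\kappa-b)^3}{3\sqrt{2\pi}} .$$

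The ratio of this cost to $\ell^\star$ tends to zero as $b\uparrow\kappa$.

In this example the cost is even optimal among all causal policies. Any policy satisfying the constraint pays at least $\max\{x_k-b,0\}^2$ on an event of probability $p$, and $\{x_k\le\kappa\}$ is the cheapest such event. By Remark 3, the scheme of [1] asymptotically satisfies the constraint with a strictly larger probability. Its average cost is therefore strictly larger, for every horizon and every strictly admissible terminal gain.

## VIII. Conclusion

Given an admissible initial policy with a strictly admissible tail, feedback can be re-optimized online under martingale difference disturbances with bounded conditional covariance, and no additional tightening is needed. Under Assumption 3, the same convex scheme matches or beats the average cost of every admissible affine policy at every horizon.

We do not claim optimality among nonlinear policies in general, and in case (S) the tightening is only sufficient. Model uncertainty, nonlinear dynamics, and non-Gaussian output feedback are not covered.

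## Appendix

### A. Proof of Lemma 2

Fix $t$ and $j$, and write $g_j^\top\xi_t=\mu+\sum_{l<t}\varphi_l^\top w_l$. If $\varphi=0$, both claims are immediate. Otherwise put $a_l=\varphi_l/\|\varphi\|$ and $S=\sum_{l<t}a_l^\top w_l$. Lemma 1 gives the first claim.

For the converse, suppose $\mu+\kappa_j\|\varphi\|>b_j$. Choose $\kappa'\in(0,\kappa_j)$ with $\mu+\kappa'\|\varphi\|>b_j$. Since $\tau(\kappa')>1-p^j$, it suffices to find an allowed process with $\Pr[S\ge\kappa']=\tau(\kappa')$. In case (G), this holds because $S$ is standard normal.

In case (V), we use a discrete version of the parabolic martingale [16]. Put

$$Y_0=\tfrac12(1/\kappa'-\kappa'),\qquad r_l=\Big(Y_0^2+\sum_{i<l}\|a_i\|^2\Big)^{1/2}.$$

If $l\ge t$ or $a_l=0$, let $w_l=0$ and $Y_{l+1}=Y_l$. Otherwise, let $Y_{l+1}=\pm r_{l+1}$ with conditional probabilities $(1\pm Y_l/r_{l+1})/2$, and set $w_l=a_l(Y_{l+1}-Y_l)/\|a_l\|^2$.

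Then $|Y_l|=r_l$ for $l\le t$, and $Y$ is a martingale whose increments for $l<t$ have conditional variance $r_{l+1}^2-r_l^2=\|a_l\|^2$. So $w_l$ has conditional mean zero, and its conditional covariance is either $0$ or $a_la_l^\top/\|a_l\|^2\preceq I$. Finally, $r_t=(\kappa'+1/\kappa')/2$. Hence $S=Y_t-Y_0$ equals $\kappa'$ with probability $(1+Y_0/r_t)/2=1/(1+\kappa'^2)$. ∎

### B. Proof of Theorem 1

*Part I: Dynamics.* We have $\bar x_0=x_0$. Since $\xi^0$ and $\xi^1$ solve (1),

$$A\bar x_t+B\bar u_t+Ew_t=\lambda_tx^0_{t+1}+(1-\lambda_t)x^1_{t+1}+A_K\delta_t=\bar x_{t+1}.$$

Also, $\bar\xi_t$ is affine in $w_0,\dots,w_{t-1}$. Thus (8) defines an affine policy.

*Part II: Admissibility.* Let $\Xi^1$ be the affine policy describing $\xi^1$. Choose $\rho<1$ larger than the spectral radii of $A_K$ and of the closed-loop matrix of the law in Assumption 2. In this part, $C$ denotes constants that do not depend on $t$, $l$, $T_0$ or $\gamma$.

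Both $\Xi^0_t$ and $\Xi^1_t$ are bounded in norm, and

$$\|\Psi^0_{t,l}\|+\|\Psi^1_{t,l}\|\le C\rho^{t-l},\qquad\|\zeta^1_t-\zeta_{\mathrm s}\|\le C\rho^t,\qquad0\preceq Z_{\mathrm s}-\Psi_t^1\Psi_t^{1\top}\preceq C\rho^tI.\tag{15}$$

In particular, $f_j(\Xi_t^1)\le b_j+C\rho^t$. By Assumption 2, $f_j(\Xi^0_t)$ converges to a limit below $b_j$. So there are $\eta>0$ and $T_1$ with $f_j(\Xi_t^0)\le b_j-\eta$ for all $j$ and all $t\ge T_1$.

Take $T_0\ge T_1$ and $\gamma\in(\rho,1)$. For $t\le T_0$, we have $\bar\Xi_t=\Xi^0_t$, which satisfies the constraints. For $t>T_0$,

$$\delta_t=(1-\gamma)\sum_{i=T_0}^{t-1}\lambda_iA_K^{t-1-i}(x^0_{i+1}-x^1_{i+1}).\tag{16}$$

Since $\lambda_i=\lambda_t\gamma^{i-t}$, the coefficient matrix $\Gamma_t$ of this affine expression satisfies

$$\|\Gamma_t\|\le C(1-\gamma)\lambda_t\sum_{i=T_0}^{t-1}\gamma^{i-t}\rho^{t-1-i}\le C\lambda_t\frac{1-\gamma}{\gamma-\rho}.$$

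The function $f_j$ is sublinear, and $|f_j(\Xi)|\le C\|\Xi\|$. Using $\rho^t\le\rho^{T_0}\lambda_t$, we obtain

$$f_j(\bar\Xi_t)\le b_j-\lambda_t\Big(\eta-C\rho^{T_0}-C\frac{1-\gamma}{\gamma-\rho}\Big).$$

The bracket is positive for large $T_0$ and $\gamma$ close to $1$.

*Part III: Convergence.* Fix such $T_0$ and $\gamma$. Then $\|\bar\Xi_t-\Xi_t^1\|=O(\lambda_t)$. Together with (15), this gives $|L(\bar\Xi_t)-\ell_{\mathrm s}|=O(\gamma^t)$ and $\|\bar\Psi_t^\top g_j\|\to\sigma_j$. By (15) and (16), the coefficient of $w_l$ in $\delta_t$ has norm at most

$$C\sum_{i=l}^{t-1}\rho^{t-1-i}\rho^{i+1-l}=C(t-l)\rho^{t-l}.$$

The last claim therefore holds for any $\beta\in(\rho,1)$. ∎

### C. Proof of Proposition 1

Choose $F$ such that $A+FQ^{1/2}$ is Schur. Any recursion $x_{t+1}=Ax_t+Bu_t+e_t$ can be rewritten as

$$x_{t+1}=(A+FQ^{1/2})x_t-FQ^{1/2}x_t+Bu_t+e_t .$$

Since $R\succ0$, there is a constant $C$, independent of $T$, with

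$$\|x_T\|^2+\sum_{t<T}\|\xi_t\|^2\le C\Big(\|x_0\|^2+\sum_{t<T}\big(\|W^{1/2}\xi_t\|^2+\|e_t\|^2\big)\Big).\tag{17}$$

Summing over columns shows that (17) also holds for matrix-valued sequences.

*Part I: A stationary problem.* Let $\mathcal H$ be the Hilbert space of square-summable block rows $[\zeta\;h_1\;h_2\cdots]$ with $h_i\in\mathbb R^{(n+m)\times d}$. The functions $L$ and $f_j$ extend to continuous convex functions on $\mathcal H$, so they are weakly lower semicontinuous. Define $\mathcal P\subset\mathcal H$ by $f_j\le b_j$ for all $j$ and

$$\zeta^{\mathrm x}=[A\;B]\zeta,\qquad h_1^{\mathrm x}=E,\qquad h^{\mathrm x}_{i+1}=[A\;B]h_i .\tag{18}$$

This set is closed and convex. It contains the steady state and impulse response of the law in Assumption 2.

Apply (17) to $(h_i)$, and also to the constant sequence $\zeta$, dividing by $T$ in the latter case. Letting $T\to\infty$ shows that the sublevel sets of $L$ in $\mathcal P$ are bounded. Hence $L$ attains its minimum $\ell_{\mathcal P}$ on $\mathcal P$.

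*Part II: $\ell_{\mathcal P}\le\ell^\star$.* Take an admissible affine policy with a finite limit inferior in (6), and restrict $T$ to a subsequence attaining it. Pad the matrices $\Xi_t$ with zero columns. Then (3) and (17) give

$$\|\Xi_T^{\mathrm x}\|^2+\sum_{t<T}\|\Xi_t\|^2=O(T).$$

Embed $\Xi_t$ in $\mathcal H$ by setting $h_i=\Psi_{t,t-i}$ for $i\le t$ and $h_i=0$ for $i>t$. This preserves $L$, $f_j$ and the norm. Let $\Theta_T$ be the average of these elements over $t<T$. By convexity, $\Theta_T$ is bounded, $f_j(\Theta_T)\le b_j$, and $L(\Theta_T)\le\frac1T\sum_{t<T}L(\Xi_t)$.

By (3), the residuals of $\Theta_T$ in the three equations (18) telescope to

$$(x_0-\zeta_T^{\mathrm x})/T,\qquad -E/T,\qquad -\Psi^{\mathrm x}_{T,T-i-1}/T,$$

where the last one is zero for $i\ge T$. All of them tend to zero. Any weak limit point of $\Theta_T$ therefore lies in $\mathcal P$, and its cost is at most the limit inferior of the policy.

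*Part III: Reduction to a static gain.* Let $[\zeta\;h]$ minimize $L$ on $\mathcal P$. Put $Z=\sum_ih_ih_i^\top$, $X=Z^{\mathrm{xx}}$ and $K=Z^{\mathrm{ux}}X^\dagger$. The Schur complement and (18) give

$$Z\succeq\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^\top,\qquad X=[A\;B]Z[A\;B]^\top+EE^\top\succeq A_KXA_K^\top+EE^\top .$$

Thus $\sum_{i\ge0}A_K^iEE^\top(A_K^i)^\top\preceq X$. In particular, $A_K$ is Schur on the invariant subspace $\mathcal V$ spanned by the columns of all $A_K^iE$.

The pair induced by $(A_K,B)$ on $\mathbb R^n/\mathcal V$ is stabilizable. We can therefore add to $K$ a gain that vanishes on $\mathcal V$ and makes $A_K$ Schur. This changes neither $A_K^iE$ nor $KA_K^iE$.

The resulting stationary law, with steady state $\zeta$, has $Z_{\mathrm s}\preceq Z$. So it is admissible and $\ell_{\mathrm s}\le\ell_{\mathcal P}\le\ell^\star$. Theorem 1 gives $\ell^\star\le\ell_{\mathrm s}$. ∎

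### D. Proof of Proposition 2

Fix $t$ and $j$, and drop these indices.

*Part I: Feasibility of the reconditioned plan.* Let $(\mu,\varphi)\in\mathcal K(\alpha)$ with $\varphi=(\varphi_1,\hat\varphi)$. Put $\hat\mu=\mu+\varphi_1^\top w_k$, and let $\alpha^+$ be the updated margin.

If $\alpha=-\infty$, there is nothing to prove. If $\varphi=0$, which includes the case $\alpha=+\infty$, then $\hat\mu=\mu$, $\hat\varphi=0$ and $\alpha^+=\alpha$.

Otherwise $\alpha$ is finite and $\|\hat\varphi\|=\|\varphi\|\sqrt{1-\|\theta\|^2}$. If $\|\theta\|<1$, then

$$\hat\mu+\alpha^+\|\hat\varphi\|=\mu+\varphi_1^\top w_k+(\alpha-\theta^\top w_k)\|\varphi\|=\mu+\alpha\|\varphi\|\le b .$$

If $\|\theta\|=1$, then $\hat\varphi=0$. Either $\alpha^+=-\infty$, or $\theta^\top w_k\le\alpha$ and $\hat\mu\le\mu+\alpha\|\varphi\|\le b$. In every case, $(\hat\mu,\hat\varphi)\in\mathcal K(\alpha^+)$.

*Part II: Martingale representation.* Write $\alpha_l=\alpha_{t|l}$ and $\theta_l=\theta_{t|l}$. Define

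$$s_0=1,\qquad a_l=s_l\theta_l,\qquad s_{l+1}=s_l\sqrt{1-\|\theta_l\|^2}\qquad(l<t),\tag{19}$$

and let $a_t$ be $s_t$ times a fixed unit vector. Each $a_l$ is $\mathcal F_l$-measurable. Since $\|a_l\|^2=s_l^2-s_{l+1}^2$ for $l<t$, we have

$$\sum_{l=0}^t\|a_l\|^2=1\quad\text{on every sample path.}$$

By induction using (10), $\alpha_l$ is finite exactly when $s_l>0$, and in that case

$$s_l\alpha_l=\kappa-\sum_{i<l}a_i^\top w_i .\tag{20}$$

Suppose $g^\top\xi_t>b$. At time $t$, the pair in (9) consists of $g^\top\xi_t$ and an empty vector, so $\alpha_t=-\infty$. Let $l<t$ be the last index for which $\alpha_l$ is finite. Then $\|\theta_l\|=1$ and $\theta_l^\top w_l>\alpha_l$. Multiplying by $s_l>0$ and using (20) gives $\sum_{i\le l}a_i^\top w_i>\kappa$. All later weights vanish, because $s_{l+1}=0$. Hence

$$\{g^\top\xi_t>b\}\subseteq\Big\{\sum_{l=0}^ta_l^\top w_l>\kappa\Big\}.\tag{21}$$

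By Lemma 1, the right-hand side has probability at most $\tau(\kappa)=1-p$. ∎

### E. Proof of Theorem 2

Each selected point of (13) is extended to an infinite plan by (7b).

*Part I: Recursive feasibility.* We show by induction that the candidate is a plan from $x_k$ satisfying (7b) and (9). At $k=0$, this follows from Theorem 1.

Suppose it holds at time $k$. By (12), the candidate is feasible for (13), so a selection exists. The selected plan satisfies (9) for $t<k+M$, again by (12). For $t\ge k+M$, it coincides with the candidate by Lemma 3, so (9) holds there too.

By Proposition 2, the next candidate satisfies (9) at time $k+1$. Reconditioning is linear, so that candidate also satisfies (7b). This completes the induction.

*Part II: Chance constraints.* The selected plans satisfy (9) at all times, so Proposition 2 gives (2).

*Part III: Cost.* Let

$$V_k=\sum_{t=k}^{k+M-1}\big(L(\Xi_{t|k})-\ell_{\min}\big)\ge0 .$$

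We have $L(\Xi_{k|k})=\ell(\xi_k)$, and $\Xi_{k+M|k}=\bar\Xi_{k+M|k}$ by Lemma 3. The plan selected at time $k+1$ costs no more than the candidate, so (5) yields

$$\mathbb E[V_{k+1}|\mathcal F_k]+\ell(\xi_k)\le V_k+L(\bar\Xi_{k+M|k}).$$

Repeated use of (5) gives $\mathbb E[L(\bar\Xi_{k+M|k})]\le L(\bar\Xi_{k+M})$. Moreover, $V_0\le\sum_{t<M}(L(\bar\Xi_t)-\ell_{\min})$. By induction, all expectations are therefore finite. Summing over $k<T$ and using $V_T\ge0$ gives

$$\sum_{k<T}\mathbb E[\ell(\xi_k)]\le\sum_{t<T+M}L(\bar\Xi_t)-M\ell_{\min}\le(T+M)\ell_{\mathrm s}+C_{\mathrm{ref}}-M\ell_{\min},$$

which is (14). The statement about $\ell^\star$ is Proposition 1.

*Part IV: Violation frequency.* We use the strong law of large numbers in the following form: the averages of martingale differences with uniformly bounded second moments tend to zero almost surely [17, Thm. 2.18].

Fix $j$ with $\sigma_j>0$. By Theorem 1, for all large $t$ the deterministic vectors

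$$\bar a_{t,l}=\bar\Psi_{t,l}^\top g_j/\|\bar\Psi_t^\top g_j\|$$

are well defined and satisfy $\|\bar a_{t,l}\|\le C\beta^{t-l}$. Fix $\varepsilon\in(0,\kappa_j)$ and an integer $D\ge M$ with $\sum_{i>D}C^2\beta^{2i}<1$. Finitely many $t$ do not affect the averages, so we consider only large $t$.

Let $a_{t,l}$ and $s_{t,l}$ be the quantities (19) for time $t$. For $l<t-D$, Lemma 3 gives $\Xi_{t|l}=\bar\Xi_{t|l}$. Induction on $l$ in (19) then shows that

$$a_{t,l}=\bar a_{t,l}\quad(l<t-D),\qquad s_{t,t-D}^2=1-\sum_{l<t-D}\|\bar a_{t,l}\|^2\in(0,1].$$

Split the sum in (21) into $S'_t$, over $l<t-D$, and $S''_t$, over $t-D\le l\le t$. With $I_t=\mathbf 1\{S_t''>\kappa_j-\varepsilon\}$, (21) implies

$$\mathbf 1\{g_j^\top\xi_t>b_j\}\le I_t+|S_t'|/\varepsilon.\tag{22}$$

For the first term, Lemma 1 applied to the weights $a_{t,l}/s_{t,t-D}$ gives

$$\mathbb E[I_t|\mathcal F_{t-D}]\le\tau\big((\kappa_j-\varepsilon)/s_{t,t-D}\big)\le\tau(\kappa_j-\varepsilon).$$

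The variable $I_t$ is $\mathcal F_{t+1}$-measurable. Along each residue class of $t$ modulo $D+1$, the variables $I_t-\mathbb E[I_t|\mathcal F_{t-D}]$ are thus bounded martingale differences. Almost surely, the averages of $I_t$ therefore have limit superior at most $\tau(\kappa_j-\varepsilon)$.

For the second term, the bound on $\bar a_{t,l}$ gives

$$\sum_{t<T}|S'_t|\le\frac{C\beta^D}{1-\beta}\sum_{l<T}\|w_l\|.$$

Since $\mathbb E[\|w_l\|^2|\mathcal F_l]\le d$, the strong law applied to $\|w_l\|-\mathbb E[\|w_l\|\,|\,\mathcal F_l]$ gives $\limsup_T\frac1T\sum_{l<T}\|w_l\|\le\sqrt d$ almost surely.

By (22), the limit superior of the violation frequency is almost surely at most

$$\tau(\kappa_j-\varepsilon)+\frac{C\sqrt d\,\beta^D}{(1-\beta)\varepsilon}.$$

Letting $D\to\infty$, and then $\varepsilon\to0$ along a sequence, gives the bound $\tau(\kappa_j)=1-p^j$. ∎
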